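\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\eps{\varepsilon}

\title{Optimal Iterative Methods for Core--Periphery Ranking in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logistic core--periphery problem of Tudisco and Higham amounts to ordering the nodes of a network so that the total cover time of the edges is smallest. We determine how well this cost can be approximated by iterative methods, in which all nodes repeatedly apply a common rule to their own and their neighbors' states and are then sorted by score. On unweighted networks of maximum degree $\Delta$, the best worst-case ratio after $k$ steps is $\Delta^{1/(2^{k+1}-2)}$, up to absolute constants. For arbitrary nonnegative weights, we give a method with global normalizations that reaches expected ratio $16/9+\eps$ in $\log_2\log_2\Delta+O_\eps(1)$ steps. Among iterative methods, this number of steps is optimal up to the additive term, and no constant below $16/9$ can be guaranteed for all $\Delta$, whatever the number of steps. We also find the exact exponent for every $q$-norm of the cover times, $1\le q<\infty$.
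\end{abstract}

\section{Motivation}\label{sec:mot}
A network has core--periphery structure when a small set of nodes meets most of its edges \cite{BE}. To reveal such structure at all scales, we may rank the nodes so that a typical edge has an endpoint near the top. Tudisco and Higham \cite{TH} made this precise through the \emph{logistic core--periphery problem}, which they showed to be a maximum likelihood reordering problem. They relaxed it to a nonlinear eigenvalue problem, proposed an iteration whose steps have linear cost, and found in experiments that it can improve on ranking by degree. Their convergence analysis concerns the relaxation. Two questions about the discrete problem lie behind it:
\begin{itemize}
\item \emph{accuracy}: how close to the optimal ordering can a method of this kind come?
\item \emph{speed}: how many steps are needed, and what does each step gain over the degree ranking?
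\end{itemize}

We answer both questions, in the worst case, for the whole class of methods in which nodes update their states from those of their neighbors (Definition~\ref{def:method}). The class contains the degree, the power method, the $H$-index iteration \cite{Lu} and the nonlinear spectral method of \cite{TH}. We measure accuracy by the ratio of the total cover time of the edges to its minimum.

On unweighted networks of maximum degree $\Delta$, the best ratios after $1,2,3,4,\dots$ steps are
\[
\Delta^{1/2},\quad \Delta^{1/6},\quad \Delta^{1/14},\quad \Delta^{1/30},\quad\dots,
\]
up to constants that depend on neither $\Delta$ nor the number of steps. The ratio therefore becomes bounded after $\log_2\log_2\Delta\pm O(1)$ steps. A bounded number of further steps, using global normalizations and a final random rounding, brings the expected ratio down to $16/9+\eps$, even with weights. Up to $\eps$, this equals the best published guarantee that we know of for any polynomial-time algorithm. No iterative method can guarantee a smaller constant.

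Ranking turns out to be much faster than partitioning. To approximate, within a constant factor, the smallest core that leaves no periphery--periphery edge, a distributed algorithm needs $\Omega(\log\Delta/\log\log\Delta)$ rounds \cite{KMW}.

Section~\ref{sec:bg} gives the definitions and reviews earlier work. In section~\ref{sec:peel} we introduce a peeling method with the optimal exponent, and in section~\ref{sec:refine} we refine its output to reach the optimal constant. The matching lower bounds are proved in section~\ref{sec:lower}. We close with a discussion in section~\ref{sec:disc}.

\section{Background}\label{sec:bg}
\subsection{Notation}
The network $G=(V,E)$ is undirected, with $n$ nodes, no loops and at least one edge. An edge $e=uv$ has weight $a_e=a_{uv}$. We scale the weights so that the smallest is $1$, and write $m$ for their sum. The \emph{strength} of a node is the total weight of its edges. Throughout, the integer $\Delta\ge3$ is an upper bound on the number of neighbors of a node.

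We fix a real number $q\ge1$, the main case being $q=1$, and put
\[
\theta=\frac q{q+1},\qquad \gamma_k=\sum_{i=1}^k\theta^{-i}=(q+1)\Big(\big(1+\tfrac1q\big)^k-1\Big).
\]
Note that $(1-\theta)(q+1)=1$ and $(1-\theta)q=\theta$. For $q=1$ we have $\gamma_k=2^{k+1}-2$. We write $X\lesssim Y$ if $X\le KY$ for a constant $K$ that depends only on $q$. Logarithms without a subscript are natural, and $t_+=\max\{t,0\}$.

\subsection{The Optimization Problem}
An ordering is a bijection $\tau:V\to\{1,\dots,n\}$, with position $1$ at the center of the core. The \emph{cover time} of $e=uv$ is $\tau_e=\min\{\tau_u,\tau_v\}$. Let
\[
C_q(\tau)=\sum_{e\in E}a_e\tau_e^q,\qquad C_q^\star=\min_\tau C_q(\tau).
\]
The \emph{ratio} of a possibly random ordering $\tau$ is $(\EE\, C_q(\tau)/C_q^\star)^{1/q}$.

The problem of \cite{TH} is to maximize $f_\infty(\pi)=\sum_{u,v}a_{uv}\max\{\pi_u,\pi_v\}$ over permutations $\pi$. With $\tau=n+1-\pi$ we have
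\[
f_\infty(\pi)=2(n+1)m-2C_1(\tau).
\]
For an unweighted network, the computation in \cite[Theorem 3.1]{TH} shows that the log-likelihood under the logistic model with slope $s$ is a constant minus $sC_1(\tau)/n$. We state guarantees for $C_1$ because ratios of $f_\infty$ say little when the core is small: every ordering with mean cover time $o(n)$ attains $1-o(1)$ of the maximum.

Minimizing $C_1$ is the \emph{min sum vertex cover} problem. Feige, Lov\'asz and Tetali \cite{FLT} gave a $2$-approximation and showed that some ratio above $1$ is NP-hard to achieve. Stankovi\'c \cite{Sta} gave an explicit bound under the Unique Games Conjecture. Bansal, Batra, Farhadi and Tetali \cite{BBFT} obtained the ratio $16/9$ by solving and rounding a linear program, and showed that this is its integrality gap. This is listed as the best known ratio in the recent paper \cite{AS}. Norms of cover times are studied in \cite{BBFT,GGKT}. As $q\to\infty$ the problem becomes minimum vertex cover.

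\subsection{Iterative Methods}
\begin{definition}\label{def:method}
In a \emph{$k$-step method}, each node $v$ draws an independent uniform label $\omega_v\in[0,1]$, sets $s^0_v=\omega_v$, and computes
\[
s_v^{j}=F_j\Big(s_v^{j-1},\ \text{the multiset of pairs }(a_{uv},s_u^{j-1}),\ uv\in E\Big),\qquad j=1,\dots,k.
\]
The nodes are sorted by decreasing score $x_v=F(s_v^k)$, with ties broken uniformly at random. The measurable rules $F_1,\dots,F_k,F$ are common to all nodes. They may depend on $G$ in any way, but not on the labels.
\end{definition}

There is no limit on the size of the states or the cost of the rules. Since the rules may depend on $G$, a deterministic iteration may use norms and other symmetric functions of its iterates. Thus $k$ iterations of \cite[Algorithm 1]{TH} from the uniform vector form a $k$-step method, for any choice of its parameters. Ranking by degree is a one-step method.

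Apart from the step in which a node learns its degree, this is the LOCAL model of distributed computing with random identifiers, strengthened by knowledge of $G$. In the LOCAL model, a constant ratio for vertex cover takes $\Theta(\log\Delta/\log\log\Delta)$ rounds \cite{BCS,KMW}. For min sum covering, the closest result we know is a parallel $(4+\eps)$-approximation of polylogarithmic depth \cite{BPT}. We are not aware of an earlier sublogarithmic algorithm for $C_1$, or of any lower bound on the number of steps.

\section{A Peeling Method for Core--Periphery Ranking}\label{sec:peel}
Parnas and Ron \cite{PR} build a vertex cover by removing the nodes of large degree and halving the threshold at each step. We run one such process for every target degree $\lambda$, with thresholds that approach $\lambda$ doubly exponentially fast. A single process may remove far too many nodes. The excess is charged to the optimal cost at higher degrees, and these charges can be summed over $\lambda$.

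\subsection{Two Preliminary Estimates}
\begin{lemma}\label{lem:rec}
Let $B,v_0>0$ and $v_{j+1}=(B\theta^{\pm j}v_j)^{1/\theta}$, with a fixed choice of sign. Then
\[
|\log v_k-\theta^{-k}\log v_0-\gamma_k\log B|\le\gamma_k .
\]
\end{lemma}
\begin{proof}
We have $\sum_{j<k}\theta^{j-k}=\gamma_k$, and the left side equals $\log(1/\theta)\sum_{j<k}j\theta^{j-k}$. The mean of $j$ under the weights $\theta^j$, $0\le j<k$, is at most $\theta/(1-\theta)=q$. Finally $q\log(1/\theta)\le1$.
\end{proof}

Given an ordering $\sigma$, let $y_i$ be the total weight of the edges with $\sigma_e=i$, so that $C_q(\sigma)=\sum_iy_ii^q$. For $t>0$ define
\[
L(t)=\sum_i\min\{y_i,t\},\qquad \ell(t)=t^{-\theta}L(t).
\]

\begin{lemma}\label{lem:L}
For every ordering $\sigma$ the following hold.
\begin{enumerate}
\item[(a)] A subgraph whose strengths are at most $t$ has total weight at most $L(t)$.
\item[(b)] For every $c>0$ we have $\sum_{l\in\mathbb Z}\ell(c2^l)^{q+1}\lesssim C_q(\sigma)$.
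\end{enumerate}
\end{lemma}
\begin{proof}
The edges with $\sigma_e=i$ share a node, so those in the subgraph weigh at most $\min\{y_i,t\}$. This proves (a).

Let $n_j$ be the number of positions $i$ with $c2^j\le y_i<c2^{j+1}$. Being distinct, these positions contribute at least $c2^jn_j^{q+1}/(q+1)$ to $C_q(\sigma)$. Hence $z_j=(c2^j)^{1-\theta}n_j$ satisfies $\sum_jz_j^{q+1}\le(q+1)C_q(\sigma)$. From $L(c2^l)\le2c\sum_jn_j2^{\min\{j,l\}}$ we get
\[
\ell(c2^l)\le2\sum_{j\le l}2^{-\theta(l-j)}z_j+2\sum_{j>l}2^{-(1-\theta)(j-l)}z_j .
\]
Young's convolution inequality gives (b).
\end{proof}

\subsection{Algorithm}
We call $\lambda=1,2,4,\dots$ the \emph{levels}. The algorithm has an unweighted version with $k$ steps and a weighted version with $k+1$ steps.

\begin{algo}[Peeling]\label{alg:peel}\leavevmode
\begin{enumerate}
\item In the unweighted version set $R=3\Delta^{1/\gamma_k}$ and $k'=k-1$. In the weighted version set $R=3\Delta^{(q+2)/\gamma_k}$ and $k'=k$.
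\item Let $r_0=1$ and $r_{j+1}=(R\theta^jr_j)^{1/\theta}$. Set $S_\lambda=\emptyset$ for every level $\lambda$.
\item For $j=k',k'-1,\dots,0$, and for all levels at once, add to $S_\lambda$ every node whose strength in $G-S_\lambda$ is at least $\lambda r_j$.
\item Return $x_v=\max\{\lambda:v\in S_\lambda\}$, with $x_v=0$ if there is no such level.
\end{enumerate}
\end{algo}

By Lemma~\ref{lem:rec} we have $r_j\ge(R/3)^{\gamma_j}\ge1$. In particular, $r_k\ge\Delta$ in the unweighted version and $r_k\ge\Delta^{q+2}$ in the weighted version. Levels above the largest strength have $S_\lambda=\emptyset$ and need not be run. For each remaining level, a step is one product of the adjacency matrix with a binary vector. The rules depend only on $\Delta$, $k$ and $q$.

Let $N_\lambda$ be the number of nodes with $x_v\ge\lambda$.

\begin{lemma}\label{lem:peel}
The scores of Algorithm~\ref{alg:peel} have the following properties.
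\begin{enumerate}
\item[(a)] If $\lambda$ is a level or zero, the nodes with $x_v\le\lambda$ induce a subgraph with strengths at most $2\lambda$.
\item[(b)] There are numbers $c_i\ge1$ and $w_i\ge0$ with $\sum_iw_i\lesssim R$ such that, for every level $\lambda$ and every ordering $\sigma$,
\[
\lambda^{1-\theta}N_\lambda\le\sum_iw_i\,\ell(c_i\lambda).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
After the last step, all strengths in $G-S_\mu$ are less than $\mu$. Taking $\mu=2\lambda$ proves (a) for a level $\lambda$. Taking $\mu=1$ proves it for $\lambda=0$, because every edge has weight at least $1$.

Just before the step with index $j<k$, the strengths in $G-S_\lambda$ are at most $\lambda r_{j+1}$. This follows from the preceding step or, for the first step of the unweighted version, from $r_k\ge\Delta$. By Lemma~\ref{lem:L}(a), the number of nodes added is at most
\[
\frac{2L(\lambda r_{j+1})}{\lambda r_j}=2\lambda^{\theta-1}\frac{r_{j+1}^\theta}{r_j}\,\ell(\lambda r_{j+1})=2R\theta^j\lambda^{\theta-1}\ell(\lambda r_{j+1}).
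\]
The weighted version also has a step with index $k$. A node added then lies on an edge of weight at least $t=\lambda r_k/\Delta\ge\lambda\Delta^{q+1}$. Such an edge has an endpoint at a position $i$ of $\sigma$ with $y_i\ge t$, and there are at most $L(t)/t$ such positions. So the number of nodes added is at most
\[
(\Delta+1)\,t^{\theta-1}\ell(t)\le2\lambda^{\theta-1}\ell(t).
\]
In both versions, therefore,
\[
\lambda^{1-\theta}|S_\lambda|\le2\ell(\lambda r_k/\Delta)+2R\sum_{j<k}\theta^j\ell(\lambda r_{j+1}).
\]
To obtain (b), substitute this into
$\lambda^{1-\theta}N_\lambda\le\sum_{i\ge0}2^{-i(1-\theta)}(2^i\lambda)^{1-\theta}|S_{2^i\lambda}|$.
\end{proof}

We can now prove the first upper bound.

\begin{theorem}\label{thm:peel}
Let $q\ge1$ and $k\ge1$, and let ties be broken in any way. On unweighted networks, Algorithm~\ref{alg:peel} has ratio $\lesssim\Delta^{1/\gamma_k}$ and takes $k$ steps. On weighted networks it has ratio $\lesssim\Delta^{(q+2)/\gamma_k}$ and takes $k+1$ steps.
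\end{theorem}
\begin{proof}
Take $\sigma$ optimal. Lemmas~\ref{lem:peel}(b) and~\ref{lem:L}(b), with Minkowski's inequality, give
\begin{equation}\label{eq:N}
\sum_\lambda\lambda N_\lambda^{q+1}=\sum_\lambda\big(\lambda^{1-\theta}N_\lambda\big)^{q+1}\lesssim R^{q+1}C_q^\star .
\end{equation}
Let $\tau$ be the output. By Lemma~\ref{lem:peel}(a), the larger score on each edge is a level. The edges whose larger score is $\lambda$ have cover time at most $N_\lambda$ and total weight at most $L(2\lambda)$. H\"older's inequality now yields
\[
C_q(\tau)\le\sum_\lambda L(2\lambda)N_\lambda^q
=2^\theta\sum_\lambda\ell(2\lambda)\big(\lambda^{1-\theta}N_\lambda\big)^q
\lesssim(C_q^\star)^{1-\theta}\big(R^{q+1}C_q^\star\big)^{\theta}=R^qC_q^\star.\qedhere
\]
\end{proof}

For $k=1$, the unweighted version rounds each degree down to a power of two. So the degree ranking has ratio $O(\sqrt\Delta)$ for $C_1$.

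The same ordering also serves every cost function of slower growth. It can therefore be used without knowing how the log-odds of an edge fall with its cover time.

\begin{proposition}\label{prop:all}
Let $\tau$ be the output of Algorithm~\ref{alg:peel} and let $0<p<q$. Let $\phi$ be continuous and nondecreasing, with $\phi(0)=0$ and $\phi(t)/t^p$ nonincreasing. Then, for every ordering $\sigma$,
\[
\sum_ea_e\phi(\tau_e)\lesssim\frac{R^p}{q-p}\sum_ea_e\phi(\sigma_e).
\]
\end{proposition}
\begin{proof}
For $s>0$ let $\Phi=\Phi(s)=\sum_ea_e\min\{1,(\sigma_e/s)^q\}$. If $t\ge\Phi/s$, then $r=s(\Phi/(st))^{1-\theta}\le s$, and
\[
L(t)\le rt+\sum_{i>r}y_i\le rt+\Phi\,(s/r)^q=2\Phi^{1-\theta}(st)^\theta .
\]
Let $\lambda$ be the least level with $\lambda\ge\Phi/s$. Lemma~\ref{lem:peel}(b) gives $N_\lambda\le KRs$, where $K\ge1$ depends only on $q$. If $\lambda=1$, no edge has $\tau_e>N_\lambda$. Otherwise $\lambda<2\Phi/s$, and such edges weigh at most $L(\lambda)\le4\Phi$ in total. Hence the edges with $\tau_e>KRs$ weigh at most $4\Phi(s)$, and
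\[
\sum_ea_e\phi(\tau_e)\le(KR)^p\sum_ea_e\phi\Big(\frac{\tau_e}{KR}\Big)\le4(KR)^p\int_0^\infty\Phi(s)\,d\phi(s).
\]
Integration by parts gives
$\int_0^\infty\min\{1,(t/s)^q\}\,d\phi(s)=qt^q\int_t^\infty\phi(s)s^{-q-1}ds\le q\phi(t)/(q-p)$,
which completes the proof.
\end{proof}

\section{A Normalized Iteration with Ratio $16/9+\eps$}\label{sec:refine}
In this section $q=1$ and $C^\star=C_1^\star$, so $m\le C^\star$. We use the scores of Algorithm~\ref{alg:peel} to precondition a fractional relaxation, which can then be solved approximately in a number of steps that does not depend on the network.

\subsection{Rounding and Preconditioning}
The first lemma is the kernel rounding of Bansal et al.\ \cite{BBFT}. We include a proof because we need it in continuous time.

\begin{lemma}\label{lem:round}
Let $z_v:[0,\infty)\to[0,\infty)$, $v\in V$, be nondecreasing, right-continuous and eventually at least $1$, with $\sum_vz_v(t)\le ct$ for all $t$. Put
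\[
P_v(t)=\min\Big\{1,\,4\int_0^1z_v(tw)\,w\,dw\Big\},\qquad T_v=\min\{t:P_v(t)\ge\omega_v\}.
\]
Then the ordering $\tau$ by increasing $T_v$ satisfies
\[
\EE\,C_1(\tau)\le\frac m2+\frac{16c}9\int_0^\infty\sum_{uv\in E}a_{uv}\big(1-z_u(t)-z_v(t)\big)_+\,dt .
\]
\end{lemma}
\begin{proof}
The $T_v$ are independent, with continuous distribution functions $P_v$, and $\sum_vP_v(t)\le4ct/3$. Fix $e=uv$ and let $T_e=\min\{T_u,T_v\}$. Let $Y$ be a random variable with $\PP(Y>t)=(1-z_u(t)-z_v(t))_+$. The arithmetic--geometric mean inequality and Jensen's inequality give
\[
\PP(T_e>t)=(1-P_u(t))(1-P_v(t))\le\Big(2\int_0^1\PP(Y>tw)\,w\,dw\Big)^2\le\EE\min\{1,(Y/t)^4\}.
\]
(The first inequality is trivial if $P_u(t)$ or $P_v(t)$ equals $1$.) Integrating, we find $\EE T_e\le\frac43\EE Y$.

The sum $P_u+P_v$ dominates the continuous distribution function of $T_e$, so $\EE[P_u(T_e)+P_v(T_e)]\ge\frac12$. Therefore
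\[
\EE\tau_e=1+\EE\sum_{v'\ne u,v}P_{v'}(T_e)\le\frac12+\frac{4c}3\EE T_e\le\frac12+\frac{16c}9\EE Y .
\]
Multiply by $a_e$ and sum over the edges.
\end{proof}

Now run the weighted version of Algorithm~\ref{alg:peel} with $k=\lceil\log_2\log_2\Delta\rceil$. Then $\gamma_k\ge2^k\ge\log_2\Delta$, so $R\le24$. Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted scores, and set $x_{(i)}=0$ for $i>n$. For $t>0$ define
\[
b(t)=2x_{(\lfloor t\rfloor+1)},\qquad Z(t)=\{v:2x_v>b(t)\},\qquad\beta(t)=\sup_{s\ge t}\,(s/t)^{3/2}b(s).
\]
The sets $Z(t)$ increase with $t$ and satisfy $|Z(t)|\le t$. The function $t^{3/2}\beta(t)$ is nonincreasing. Both $b$ and $\beta$ are determined by the counts $N_\lambda$.

\begin{lemma}\label{lem:env}
The network $G-Z(t)$ has strengths at most $\beta(t)$ and total weight at most $3t\beta(t)$. Moreover $\int_0^\infty t\beta(t)\,dt\lesssim C^\star$.
\end{lemma}
\begin{proof}
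By Lemma~\ref{lem:peel}(a), the strengths are at most $b(t)\le\beta(t)$. Charge each edge to an endpoint of larger score. By the same lemma, node $v$ receives weight at most $2x_v$. Hence the total weight is at most
\[
\sum_v\min\{2x_v,b(t)\}=tb(t)+\int_t^\infty b(s)\,ds\le3t\beta(t).
\]
Since $b$ is nonincreasing, $s^{3/2}b(s)\le3\int_{s/2}^sw^{1/2}b(w)\,dw$. Thus $t^{3/2}\beta(t)\le3\int_{t/2}^\infty w^{1/2}b(w)\,dw$. Multiplying by $t^{-1/2}$, integrating, and using \eqref{eq:N}, we obtain
\[
\int_0^\infty t\beta(t)\,dt\lesssim\int_0^\infty wb(w)\,dw\le2\sum_ii\,x_{(i)}\le2\sum_\lambda\lambda N_\lambda^2\lesssim C^\star.\qedhere
\]
\end{proof}

\subsection{The Relaxed Problem}
Fix $\eta\in(0,\frac12]$. Let $t_{-1}=0$ and, for $i\ge0$, let $t_i=\eta(1+\eta)^i$ and $h_i=t_i-t_{i-1}$. Then
\[
h_{i+1}=\eta t_i\le(1+\eta)h_i .
\]
Let $I$ be the least index with $\eta t_I\ge n$. Below, the indices $i$ and $j$ run over $0,\dots,I-1$. Put $G_i=G-Z(\eta t_i)$ and $\beta_i=\beta(\eta t_i)$. Let $d_i(v)$ be the strength of $v$ in $G_i$, taken to be zero if $v$ is absent.

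The variable $\xi_{vi}\ge0$ is the amount of node $v$ placed in the slot $(t_{i-1},t_i]$, and we require $\sum_v\xi_{vi}\le h_i$. With $X_{vi}=\sum_{j\le i}\xi_{vj}$, we minimize the convex function
\[
J(\xi)=\sum_ih_{i+1}\sum_{uv\in G_i}a_{uv}(1-X_{ui}-X_{vi})_+ .
\]
A subgradient at $\xi$ is $-g(\xi)$, where
\[
g_{vi}(\xi)=\sum_{j\ge i}h_{j+1}\sum_{u:\,uv\in G_j}a_{uv}\,\mathbf 1[X_{uj}+X_{vj}<1].
\]
Finally, put $\delta=\eta^{18}$, $\Gamma_i=7t_i\beta_i$ and $W_i=\{v:d_i(v)>\delta\beta_i\}$.

\begin{lemma}\label{lem:grad}
For all $\xi$, $v$ and $i$ we have $0\le g_{vi}(\xi)\le\Gamma_i$, and $g_{vi}(\xi)\le\eta^3\Gamma_i$ if $v\notin W_i$. Moreover
\[
|W_i|\le12h_i/\delta,\qquad\sum_ih_i\Gamma_i\lesssim\eta^{-2}C^\star .
\]
\end{lemma}
\begin{proof}
For $j\ge i$ we have both $d_j(v)\le d_i(v)$ and $d_j(v)\le\beta_j\le\beta_i(t_i/t_j)^{3/2}$. So $d_j(v)\le d_i(v)^{1/6}\beta_i^{5/6}(t_i/t_j)^{5/4}$, and
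\[
g_{vi}\le\sum_{j\ge i}\eta t_jd_j(v)\le t_i\,d_i(v)^{1/6}\beta_i^{5/6}\;\eta\sum_{l\ge0}(1+\eta)^{-l/4}\le7t_i\,d_i(v)^{1/6}\beta_i^{5/6}.
\]
This gives both bounds on $g_{vi}$.

By Lemma~\ref{lem:env}, $\sum_vd_i(v)\le6\eta t_i\beta_i\le12h_i\beta_i$, which bounds $|W_i|$. (If $\beta_i=0$, then $W_i$ is empty.) Lastly, $\beta$ is nonincreasing and $h_it_i\le2\int_{t_{i-1}}^{t_i}t\,dt$. Hence $\sum_ih_i\Gamma_i\le14\int_0^\infty t\beta(\eta t)\,dt\lesssim\eta^{-2}C^\star$.
\end{proof}

\subsection{Algorithm}
We apply multiplicative weights \cite{FS} in each slot. As in a power method, a step is a local update followed by a normalization.

\begin{algo}[Refinement]\label{alg:refine}\leavevmode
\begin{enumerate}
\item Run the weighted version of Algorithm~\ref{alg:peel} with $q=1$ and $k=\lceil\log_2\log_2\Delta\rceil$. Compute the sets $W_i$.
\item Set $\xi^1_{vi}=h_i/|W_i|$ for $v\in W_i$. The entries with $v\notin W_i$ are zero throughout.
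\item For $l=1,\dots,Q$, where $Q=\lceil\eta^{-6}\log(13/\delta)\rceil$, and for $v\in W_i$, set
\[
\zeta_{vi}=\xi^l_{vi}\exp\big(\eta^3g_{vi}(\xi^l)/\Gamma_i\big),\qquad \xi^{l+1}_{vi}=h_i\,\zeta_{vi}\Big/\sum_{u\in W_i}\zeta_{ui}.
\]
\item Let $\bar\xi=Q^{-1}\sum_{l\le Q}\xi^l$, with partial sums $\bar X_{vi}$, and define
\[
z_v(t)=\begin{cases}0,&t<t_0,\\ \bar X_{vi}+\mathbf 1[v\in Z(\eta t_i)],&t_i\le t<t_{i+1},\ \ 0\le i<I,\\ \bar X_{v,I-1}+1,&t\ge t_I.\end{cases}
\]
\item Return the scores $-T_v$ of Lemma~\ref{lem:round}.
\end{enumerate}
\end{algo}

Each iteration of line 3 is one step, and takes $O((n+|E|)I)$ operations, where $I=O(\eta^{-1}\log(n/\eta))$. The only global quantities are $n$, $\Delta$, the counts $N_\lambda$ and the normalizing sums. None depends on the labels, so Definition~\ref{def:method} is satisfied.

\begin{theorem}\label{thm:refine}
Let $0<\eps\le\frac12$, and let $\eta$ be a sufficiently small absolute multiple of $\eps$. On every nonnegatively weighted network, Algorithm~\ref{alg:refine} takes
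\[
\log_2\log_2\Delta+O\big(\eps^{-6}\log(1/\eps)\big)
\]
steps and returns an ordering with $\EE\,C_1(\tau)\le(16/9+\eps)\,C^\star$.
\end{theorem}
\begin{proof}
Peeling takes $k+1$ steps, one more step gives all the $d_i(v)$, and line 3 takes $Q$ steps. It remains to bound the cost.

Let $\sigma$ be optimal, and let $\xi^\star_{vi}\le1$ be the length of $(\sigma_v-1,\sigma_v]\cap(t_{i-1},t_i]$. Then $\sum_v\xi^\star_{vi}\le h_i$. For $e=uv$, the nonincreasing function $\chi_e(t)=\min\{1,(\sigma_e-t)_+\}$ has integral $\sigma_e-\frac12$ over $[0,\infty)$, and $(1-X^\star_{ui}-X^\star_{vi})_+\le\chi_e(t_i)$. Hence
\begin{equation}\label{eq:comp}
J(\xi^\star)\le(1+\eta)\sum_ea_e\sum_ih_i\chi_e(t_i)\le(1+\eta)\Big(C^\star-\frac m2\Big).
\end{equation}

We claim that, for every slot $i$,
\begin{equation}\label{eq:regret}
\frac1Q\sum_{l\le Q}\sum_vg_{vi}(\xi^l)\,(\xi^\star_{vi}-\xi^l_{vi})\le3\eta^3h_i\Gamma_i .
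\end{equation}
By Lemma~\ref{lem:grad}, the nodes outside $W_i$ contribute at most $\eta^3h_i\Gamma_i$. Suppose that $W_i$ is nonempty. On $W_i$, consider the probability vectors $p^l_v=\xi^l_{vi}/h_i$ and the gains $\hat g^l_v=g_{vi}(\xi^l)/\Gamma_i\in[0,1]$. Complete the vector $\xi^\star_{vi}/h_i$, $v\in W_i$, to a probability vector $p^\star$ by spreading the missing mass uniformly. Then $|W_i|\,p^\star_v\le|W_i|/h_i+1\le13/\delta$, so the relative entropy satisfies $\mathrm{KL}(p^\star\|p^1)\le\log(13/\delta)$. By Hoeffding's lemma,
\[
\mathrm{KL}(p^\star\|p^{l+1})-\mathrm{KL}(p^\star\|p^l)
=\log\sum_vp^l_v\exp(\eta^3\hat g^l_v)-\eta^3\langle\hat g^l,p^\star\rangle
\le\frac{\eta^6}8-\eta^3\langle\hat g^l,p^\star-p^l\rangle .
\]
Summing over $l$ gives $Q^{-1}\sum_l\langle\hat g^l,p^\star-p^l\rangle\le2\eta^3$. The gains are nonnegative and $\xi^\star_{vi}\le h_ip^\star_v$, so the nodes of $W_i$ contribute at most $2\eta^3h_i\Gamma_i$. This proves \eqref{eq:regret}.

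Sum \eqref{eq:regret} over $i$. Convexity and Lemma~\ref{lem:grad} give $J(\bar\xi)\le J(\xi^\star)+O(\eta)C^\star$. The functions $z_v$ satisfy the hypotheses of Lemma~\ref{lem:round} with $c=1+\eta$, and the integral in that lemma equals $\eta m+J(\bar\xi)$. Using \eqref{eq:comp} and $m\le C^\star$, we conclude that
\[
\EE\,C_1(\tau)\le\frac m2+\frac{16}9\Big(C^\star-\frac m2\Big)+O(\eta)C^\star\le\Big(\frac{16}9+O(\eta)\Big)C^\star.\qedhere
\]
\end{proof}

\section{Networks That Are Hard for Every Iterative Method}\label{sec:lower}
All networks in this section are unweighted. Each bound holds on a single connected network, for all choices of the rules at once.

\subsection{Lifts}
An $M$-fold \emph{lift} of $G_0$ replaces each node by $M$ copies, and each edge by a perfect matching between the copies of its endpoints. Every finite graph has finite lifts of arbitrarily large girth. This is a standard consequence of the residual finiteness of free groups, and such lifts are used for the same purpose in \cite{KMW}.

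\begin{lemma}\label{lem:lift}
Let $G_0$ have $c$ components and all degrees between $2$ and $\Delta-1$, and let $k\ge1$. For infinitely many $M$ there is a connected network $G_M$, with degrees at most $\Delta$, that consists of an $M$-fold lift of $G_0$ of girth greater than $2k+3$ and $c-1$ extra edges.
\end{lemma}
\begin{proof}
For each component of $G_0$, take one component of a lift of large girth. It has minimum degree at least $2$, so one of its edges lies on a cycle. Take any number of copies of this component and permute the copies of that edge cyclically. The result is again a connected lift, and its girth is no smaller. Hence the components of $G_0$ have connected lifts of large girth and of a common, arbitrarily large order $M$. Join these by $c-1$ disjoint edges.
\end{proof}

Consider any $k$-step method on $G_M$. We may assume that the scores have continuous distributions. Indeed, apply a strictly increasing map that opens a gap at each atom of any score, and let a node use an extra independent label to choose a point in the gap. This implements the random tie-breaking.

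Call a node or edge \emph{typical} if its distance from the extra edges exceeds $k+1$. The scores at a typical node or edge have the same joint law as when the rules are run on the universal covering tree. The score of a node is independent of the scores on an edge if it is at distance more than $2k$ from both endpoints. All but $O(1)$ nodes and edges are typical, and each edge has $O(1)$ nodes within distance $2k$. In this section, $O(1)$ and $O(M)$ hide constants that depend on $G_0$ and $k$, but not on $M$ or the rules.

\subsection{The Number of Steps}
We adapt the cluster trees of Kuhn, Moscibroda and Wattenhofer \cite{KMW}; see also \cite{CL}. There are two changes. The degrees grow doubly exponentially, which keeps the optimal cost small. A second root, with internal edges, is used to reach the exact exponent.

Let $R\ge2(q+1)$, $\delta_0=2$ and $\delta_{j+1}=\lceil(R\theta^{-j}\delta_j)^{1/\theta}\rceil$. Then
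\begin{equation}\label{eq:delta}
\sum_{j<k}\frac{\delta_j}{\delta_{j+1}}\le\sum_{j<k}\frac{\delta_j}{\delta_{j+1}^\theta}\le\frac{q+1}R\le\frac12 .
\end{equation}
Since $\delta_{j+1}\le(2R\theta^{-j}\delta_j)^{1/\theta}$ and $\theta^{-k}\le\gamma_k$, Lemma~\ref{lem:rec} gives $\delta_k\le(11R)^{\gamma_k}$.

A \emph{cluster} is named by a root, $D$ or $U$, followed by a possibly empty word in the letters $0,\dots,k-1$. The letter $j$ may not be followed directly by $j+1$, and the root $U$ may not be followed directly by $0$. The edges are as follows.
\begin{itemize}
\item Whenever $Xj$ is a cluster, each node of $X$ has $\delta_j$ neighbors in $Xj$, and each node of $Xj$ has $\delta_{j+1}$ neighbors in $X$.
\item The cluster $U$ induces a cycle.
\end{itemize}
Thus, for each $j<k$, a node of $X$ has $\delta_j$ neighbors in a cluster that we call $X[j]$. It is the parent of $X$ if $X$ ends in the letter $j-1$, it is $U$ if $X=U$ and $j=0$, and otherwise it is $Xj$. If $X$ ends in $k-1$, its nodes also have $\delta_k$ neighbors in the parent. There are no other neighbors.

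The finite network $G_0$ consists of the clusters whose words have length at most $k$. Their sizes are
\[
|U|=N,\qquad|D|=\lceil R\rceil N,\qquad|Xj|=|X|\,\delta_j/\delta_{j+1}.
\]
We take $N$ divisible enough that $X$ and $Xj$ can be joined by disjoint complete bipartite graphs. All degrees are at least $2$ and at most $\sum_{j\le k}\delta_j<2\delta_k$. By \eqref{eq:delta} and $R\ge4$, there are at most $2(R+2)N\le3RN$ nodes.

\begin{lemma}\label{lem:views}
The universal covering trees of $G_0$ rooted at a node of $D$ and at a node of $U$ agree to depth $k$.
\end{lemma}
\begin{proof}
We use color refinement, as in \cite{Ang}. The color $c_0$ is constant. The color $c_t(v)$ consists of $c_{t-1}(v)$ and the multiset of the colors $c_{t-1}$ of the neighbors of $v$. The color $c_k(v)$ determines the covering tree to depth $k$. Indeed, the branch of depth $t$ at $v$ that points away from a neighbor $u$ is determined by $c_t(v)$ and $c_{t-1}(u)$: delete one copy of $c_{t-1}(u)$ from the multiset and use induction on $t$.

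The restriction on word length does not affect $c_k$ at the roots. We may therefore allow words of all lengths and define the colors $c_t(X)$ of clusters by the same recursion. We first note that
\begin{equation}\label{eq:sub}
c_t(X)=c_t(Y)\quad\Longrightarrow\quad c_t(Xj)=c_t(Yj),\qquad\text{whenever $Xj$ and $Yj$ exist.}
\end{equation}
Indeed, the subtrees of clusters rooted at $Xj$ and $Yj$ are identical, and the only edges that leave them lead to $X$ and $Y$, with equal multiplicities. So corresponding clusters have the same color $c_s$ for all $s\le t$, by induction on $s$.

Call a cluster \emph{$t$-low} if all its letters are less than $k-t$. We show, by induction on $t\le k$, that all $t$-low clusters have the same color $c_t$. The case $t=0$ is trivial. Let $t\ge1$ and let $X$ and $Y$ be $t$-low. Neither ends in $k-1$, and $c_{t-1}(X)=c_{t-1}(Y)$ by induction. It suffices to check that $c_{t-1}(X[j])=c_{t-1}(Y[j])$ for each $j<k$. If $j\le k-t$, both clusters are $(t-1)$-low. If $j>k-t$, then $X[j]=Xj$ and $Y[j]=Yj$, and \eqref{eq:sub} applies.

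The roots $D$ and $U$ are $k$-low, so $c_k(D)=c_k(U)$.
\end{proof}

The edges inside $U$ can only be covered by nodes of $U$, and these are hidden among the far more numerous nodes of $D$. This leads to the converse of Theorem~\ref{thm:peel}.

\begin{theorem}\label{thm:steps}
For every $q\ge1$, $k\ge1$ and $\Delta\ge3$ there is a connected unweighted network, with degrees at most $\Delta$, on which every $k$-step method has ratio $\gtrsim\Delta^{1/\gamma_k}$.
\end{theorem}
\begin{proof}
Take $R=\Delta^{1/\gamma_k}/22$. If $R<2(q+1)$ there is nothing to prove, since every ratio is at least $1$. Otherwise build $G_0$ as above. As $2\delta_k\le2(11R)^{\gamma_k}\le\Delta$, Lemma~\ref{lem:lift} provides the networks $G_M$. We keep the names of the clusters for their lifts.

Assign each edge between $X$ and $Xj$ to its endpoint in $Xj$. Assign one cycle edge to each node of $U$, and assign each extra edge to either endpoint. If node $v$ receives $y_v$ edges, then \eqref{eq:delta} gives
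\[
S:=\sum_vy_v^{1-\theta}\le NM+3RNM\,\frac{q+1}R+O(1)=(3q+4)NM+O(1).
\]
Sort the nodes by decreasing $y_v$. Then $i\,y_{(i)}^{1-\theta}\le S$, and so
\[
C_q^\star\le\sum_iy_{(i)}i^q=\sum_iy_{(i)}^{1-\theta}\big(i\,y_{(i)}^{1-\theta}\big)^q\le S^{q+1}.
\]

Now consider any $k$-step method. Let $e=uv$ be a typical edge in $U$, and let $w$ be a typical node of $D$ at distance more than $2k$ from $e$. By Lemma~\ref{lem:views}, the three scores have a common continuous distribution function $H$. The variables $H(x_u)$ and $H(x_v)$ are uniform, so both are at most $s$ with probability at least $2s-1$. Since $x_w$ is independent of the pair, $w$ precedes both $u$ and $v$ with probability at least $\int_{1/2}^1(2s-1)\,ds=\frac14$. Hence $\EE\tau_e\ge RNM/4-O(1)$.

There are $NM-O(1)$ typical edges in $U$, and $\EE\tau_e^q\ge(\EE\tau_e)^q$. For large $M$, and uniformly over the rules, we therefore have
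\[
\frac{\EE\,C_q(\tau)}{C_q^\star}\ge\frac{(R/4)^q}{2(3q+4)^{q+1}}.\qedhere
\]
\end{proof}

\subsection{The Constant $16/9$}
The integrality gap example of \cite{BBFT} is a union of cliques on many scales. We use a similar family of regular bipartite graphs. For these, the fractional cost is achieved by a true ordering, but an iterative method cannot find the two sides. The reason is the following form of a known correlation bound \cite{BSV}.

\begin{lemma}\label{lem:corr}
Run a $k$-step method on the infinite $d$-regular tree, $d\ge2$. For every edge $uv$ and every $z$,
\[
\PP(x_u\le z,\ x_v\le z)\ge\PP(x_u\le z)^2-\frac1{2\sqrt d}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma$ be the covariance matrix of the indicators $\mathbf 1[x_v\le z]$. Its entries depend only on distance and vanish beyond distance $2k$. So $\Sigma$ is a polynomial in the adjacency operator $A$ of the tree, whose norm is $2\sqrt{d-1}$ \cite{Kes}. The positive semidefinite operators $\Sigma$ and $A+2\sqrt d\,\mathrm{Id}$ commute, so their product has a nonnegative diagonal. This says that $d\,\Sigma_{uv}+2\sqrt d\,\Sigma_{uu}\ge0$. Finally $\Sigma_{uu}\le\frac14$.
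\end{proof}

\begin{theorem}\label{thm:const}
For every $\eps>0$ there is $\Delta$ such that, for every $k$, some connected unweighted network with degrees at most $\Delta$ has $\EE\,C_1(\tau)\ge(16/9-\eps)\,C_1^\star$ for every $k$-step method.
\end{theorem}
\begin{proof}
Here $o(1)$ refers to $\Delta\to\infty$, uniformly in $k$, $M$ and the rules. Let $N=\Delta^4$. For $d=2,\dots,\Delta-1$, let $G_0$ contain disjoint copies of $K_{d,d}$ with $n_d$ nodes in total, where
\[
Nd^{-3/2}\le n_d\le(1+2/\Delta)Nd^{-3/2}.
\]
Take $G_M$ from Lemma~\ref{lem:lift} and put $B=NM$.

\emph{The optimum.} The lift is bipartite. Sort the nodes of one side by decreasing degree $y_{(i)}$ in the lift, and place them first. Let $K(t)$ count those with degree above $t$. Then $K(t)\le(1+2/\Delta)B\max\{1,\lfloor t\rfloor\}^{-1/2}$, and $K(t)=0$ for $t\ge\Delta$. Since $\sum_i(2i-1)y_{(i)}=\int_0^\infty K(t)^2dt$, we obtain
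\begin{equation}\label{eq:opt}
C_1^\star\le\big(\tfrac12+o(1)\big)B^2\log\Delta+O(M).
\end{equation}

\emph{Any method.} On the $d$-regular tree, let $H_d$ be the distribution function of a score, and let $H^{(2)}_d$ be that of the larger score on an edge. Define
\[
\mathcal N(z)=\sum_dd^{-3/2}\big(1-H_d(z)\big),\qquad\mathcal U(z)=\frac12\sum_dd^{-1/2}H^{(2)}_d(z).
\]
The cost is at least the number of pairs $(w,e)$ in which the node $w$ precedes both endpoints of $e$. For all but $O(M)$ pairs, $w$ and $e$ are typical and their scores are independent. The probability is then $\int H^{(2)}_d\,dH_{d'}$, where $d$ and $d'$ are the degrees at $e$ and $w$. Therefore
\begin{equation}\label{eq:alg}
\EE\,C_1(\tau)\ge B^2\int\mathcal U\,d(-\mathcal N)-O(M).
\end{equation}

For $2\le t\le\Delta$ let
\[
\psi(d,t)=\min_{0\le s\le1}\Big\{\frac{ds^2}2+t(1-s)\Big\}=\begin{cases}d/2,&d\le t,\\t-t^2/(2d),&d\ge t.\end{cases}
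\]
The function $d\mapsto d^{-3/2}\psi(d,t)$ is decreasing, and its integral over $(0,\infty)$ is $\frac83\sqrt t$. By Lemma~\ref{lem:corr}, for every $z$,
\[
\mathcal U(z)+t\,\mathcal N(z)\ge\sum_dd^{-3/2}\psi(d,t)-\frac14\sum_d\frac1d
\ge\frac83\sqrt t-\sqrt2-\frac{2t}{\sqrt\Delta}-\frac{\log\Delta}4 .
\]
The right side is $(\frac83-o(1))\sqrt t$, uniformly for $\log^4\Delta\le t\le\Delta/\log\Delta$. Choosing $\sqrt t=4/(3\mathcal N(z))$, we get
\[
\mathcal U(z)\ge\frac{16/9-o(1)}{\mathcal N(z)}\qquad\text{whenever}\qquad\frac43\sqrt{\frac{\log\Delta}\Delta}\le\mathcal N(z)\le\frac4{3\log^2\Delta}.
\]
The function $\mathcal N$ decreases continuously from a value of at least $2^{-3/2}$ to zero, so for large $\Delta$ it passes through this whole range. The integral in \eqref{eq:alg} is thus at least $(\frac89-o(1))\log\Delta$. Compare this with \eqref{eq:opt}, choosing first $\Delta$ large and then, for the given $k$, $M$ large.
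\end{proof}

Together, the four theorems answer the questions of section~\ref{sec:mot}.

\begin{corollary}\label{cor:main}
For the methods of Definition~\ref{def:method}, on networks with degrees at most $\Delta$, the following hold.
\begin{enumerate}
\item[(a)] On unweighted networks, the best worst-case ratio with $k\ge1$ steps is $\Delta^{1/\gamma_k}$, up to factors that depend only on $q$. For $q=1$ this is $\Delta^{1/(2^{k+1}-2)}$.
\item[(b)] For $q=1$ and fixed $\rho>16/9$, the least number of steps that guarantees ratio $\rho$ is $\log_2\log_2\Delta\pm O_\rho(1)$, with or without weights.
\item[(c)] For $q=1$ and fixed $\rho<16/9$, no number of steps guarantees ratio $\rho$ once $\Delta$ is large enough.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) combines Theorems~\ref{thm:peel} and~\ref{thm:steps}. In (b), the upper bound is Theorem~\ref{thm:refine}. For the lower bound, Theorem~\ref{thm:steps} forces $\Delta^{1/\gamma_k}\lesssim\rho$, and hence $2^{k+1}\ge\log\Delta/O_\rho(1)$. Part (c) is Theorem~\ref{thm:const}.
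\end{proof}

\section{Discussion}\label{sec:disc}
The premise of \cite{TH} is that an inexpensive nonlinear iteration can stand in for a hard reordering problem. We have shown that this is so for the cover-time objective, on every network, and we have found the limits of the approach. The degree ranking is the best one-step method up to a constant factor, yet it can be worse than the optimum by a factor of order $\sqrt\Delta$. Each further step roughly halves the exponent, and the limiting constant is $16/9$. As $q\to\infty$ the exponent $1/\gamma_k$ tends to $1/k$, which is the order of the vertex cover exponent in \cite{KMW}. The same formula therefore links ranking to the slower task of partitioning.

The results have some limitations. They are worst-case statements, the constants have not been optimized, and we report no experiments. The upper bounds are for Algorithms~\ref{alg:peel} and~\ref{alg:refine}; only the lower bounds apply to the nonlinear spectral method itself. Those lower bounds use networks that are large relative to $k$, and they do not constrain general polynomial-time algorithms. Finally, Algorithm~\ref{alg:peel} needs no global sums, whereas Algorithm~\ref{alg:refine} does. We do not know the best constant that can be reached without them.

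\end{document}
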